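# The Price of Envy-Freeness on Both Sides of a Social Commerce Platform

Claude

*Autonomous unpublished manuscript*

## Abstract

A social commerce platform decides which re-sellers promote which products, and this decision sets the incomes of both re-sellers and producers. Gupta et al. model it as fair division under two-sided cardinality constraints and optimize the Nash social welfare of the re-sellers. Producers receive only an exposure guarantee. We determine how much Nash social welfare must be given up if producers are also to be protected from envy.

Suppose that each re-seller gets exactly $L$ of the $n$ products and that all products get equally many re-sellers. For arbitrary nonnegative additive values and every $\varepsilon\in[0,1]$, we compute in polynomial time a lottery over feasible allocations with the following guarantees on expected values. It is envy-free for re-sellers, it is $(1-\varepsilon)$-envy-free for producers, and it retains a $\max\{L/n,\,2\varepsilon/5\}$ fraction of the re-sellers' optimal Nash social welfare. When $L$ divides $n$, no fraction above $L/n+\varepsilon$ can be guaranteed.

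In particular, every one-to-one two-sided matching market has a lottery that is $(1-\varepsilon)$-envy-free on both sides and gives each side an $\varepsilon/5$ fraction of its own optimal Nash social welfare, however large the market is. We also treat interval constraints and bound the envy in the sampled allocation.

**Keywords:** Social Commerce, Two-Sided Matching Markets, Envy-Freeness, Nash Social Welfare, Price of Fairness

## 1 Introduction

In social commerce, a product reaches its buyers through re-sellers who advertise it to people they know. The platform can show each re-seller only a limited list, and it owes each product some exposure. Gupta et al. [10] capture these requirements with cardinality constraints on both sides. They show that familiar guarantees of fair division can fail under such constraints, and they adopt the Nash social welfare of the re-sellers as their objective.

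Their motivation, however, includes the earnings of producers, and equal exposure does not give producers equal opportunities. One product may go to re-sellers who cannot sell it, while a competitor gets those who can. It is natural to ask that no producer prefer the re-sellers of another product, just as no re-seller should prefer another list. Three difficulties arise.

- *Coupled constraints:* An assignment that removes a producer's envy also changes a re-seller's list. This can create envy among re-sellers, whose repair affects producers again.
- *Failure of exact guarantees:* With one-sided preferences, envy-free and Pareto optimal lotteries over matchings always exist [12]. Tröbst and Vazirani [16] show that they need not exist when both sides have preferences.
- *Unfairness of the Nash optimum:* With one-sided preferences, the Nash-optimal lottery over matchings is envy-free within a factor of two. With two-sided preferences, its envy factor can grow linearly with the market [16].

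The uniformly random allocation has no envy in expectation, but it ignores everyone's expertise. The question is whether both sides can have small envy at an efficiency loss that does not grow with the market. We answer it affirmatively and find the optimal trade-off up to a constant. In the summary below, the cardinality constraints are exact, and $p$ is the fraction of the catalog that each re-seller receives.

- **Existence:** For all nonnegative additive values, some lottery is envy-free for re-sellers, is $(1-\varepsilon)$-envy-free for producers, and retains a $\max\{p,2\varepsilon/5\}$ fraction of the re-sellers' optimal Nash social welfare (Theorem 3). If both sides tolerate the factor $1-\varepsilon$, both can simultaneously retain an $\varepsilon/5$ fraction of their own optima (Corollary 2).
- **Matching impossibility results:** When $1/p$ is an integer, no fraction above $p+\varepsilon$ can be guaranteed, even if both sides share one revenue matrix (Theorem 1). Thus, under exact envy-freeness, the uniformly random allocation is optimal in the worst case. The order $\varepsilon$ is also optimal for the joint Nash social welfare of the two sides (Theorem 2). Exact Pareto optimality is incompatible with every constant envy factor (Proposition 1).
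- **Algorithm design:** The lottery comes from one convex program. With high probability, a sampled allocation nearly keeps the envy guarantees, up to an additive error of logarithmically many times an agent's largest value. When single values are small enough, we obtain one fixed allocation with purely multiplicative guarantees (§4).

All results are theoretical. The proofs are in the appendix.

## 2 Product Allocation with Earners on Both Sides

### 2.1 Revenue of Re-sellers and Producers

There is a set $U$ of $m$ re-sellers and a set $P$ of $n$ products. We identify each product with its producer, and call all $N=m+n$ participants *agents*.

**Definition 1 (Values).** Assigning product $j$ to re-seller $i$ is worth $W_{ij}\ge0$ to the re-seller and $V_{ij}\ge0$ to the producer. Values are additive. The instance has *shared revenue* if $V=W$.

In [10], $W_{ij}$ is the probability that $i$ sells $j$, multiplied by the revenue of a sale. If producers also care about this expected revenue, the instance has shared revenue. All our negative results hold in that case. Our positive results assume no relation between $V$ and $W$.

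### 2.2 Two-Sided Constraints and Lotteries

An *allocation* is a matrix $A\in\{0,1\}^{m\times n}$ that satisfies two constraints.

1. **Re-seller constraint:** every row sum lies in $[L_1,L_2]$.
2. **Product constraint:** every column sum lies in $[R_1,R_2]$.

The bounds are nonnegative integers with $1\le L_2\le n$ and $1\le R_2\le m$. We assume that an allocation exists, so $mL_1\le nR_2$ and $nR_1\le mL_2$. The constraints are *exact* if $L_1=L_2$ and $R_1=R_2$. They are *one-to-one* if all four bounds equal $1$.

**Definition 2 (Lottery).** A *lottery* is a matrix $X\in[0,1]^{m\times n}$ that satisfies both constraints.

These matrices are exactly the expectations of random allocations (see §4.2). A platform that redraws its lists regularly realizes a lottery as a long-run average. We write
$$W_i(X_k)=\sum_j W_{ij}X_{kj},\qquad V_j(X^l)=\sum_i V_{ij}X_{il}$$
for the value of row $k$ to re-seller $i$ and of column $l$ to producer $j$.

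Two parameters summarize the constraints:
$$p=\min\Big\{\frac{L_2}{n},\frac{R_2}{m}\Big\},\qquad \rho=\frac{R_2}{pm}=\max\Big\{1,\frac{nR_2}{mL_2}\Big\}.$$
We have $pn\in[L_1,L_2]$ and $pm\in[R_1,R_2]$. Hence the matrix with all entries equal to $p$ is a lottery, which we call *uniform*. The parameter $\rho$ measures how far one product's exposure may exceed the largest possible average exposure. Exact constraints have $\rho=1$.

## 3 Two-Sided Fairness under Cardinality Constraints

We first define envy-freeness and identify the guarantees that are impossible. We then state what can be achieved.

### 3.1 Envy-Freeness

**Definition 3 (Approximate envy-freeness).** Let $\alpha\in[0,1]$ and $c\ge0$. A lottery or allocation $X$ is *$(\alpha,c)$-EF for re-sellers* if
$$W_i(X_i)\ \ge\ \alpha\,W_i(X_k)-c\max_jW_{ij}\qquad\text{for all } i,k\in U.$$
It is *$(\alpha,c)$-EF for producers* if
$$V_j(X^j)\ \ge\ \alpha\,V_j(X^l)-c\max_iV_{ij}\qquad\text{for all } j,l\in P.$$
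We write *$\alpha$-EF* for $(\alpha,0)$-EF, and *envy-free* for $1$-EF.

An allocation that is envy-free up to one item (EF1) is $(1,1)$-EF. The converse need not hold.

### 3.2 Pareto Optimality

A lottery is *Pareto optimal* if no other lottery helps some agent without hurting another. Tröbst and Vazirani [16] show that this can conflict with exact envy-freeness. The conflict persists for every constant envy factor.

**Proposition 1.** *Let $\alpha\in(0,1]$ and $n>3/\alpha^2$. There is a one-to-one instance with shared revenue and $n$ agents per side in which no Pareto optimal lottery is $\alpha$-EF for both sides.*

*Proof.* See Appendix A.1. ∎

Efficiency must therefore be approximate. Following [10], we measure it by Nash social welfare.

### 3.3 Nash Social Welfare

**Definition 4 (Nash social welfare).** For a lottery $X$, let
$$\mathrm{NSW}_U(X)=\Big(\prod_{i}W_i(X_i)\Big)^{1/m},\qquad \mathrm{NSW}_P(X)=\Big(\prod_{j}V_j(X^j)\Big)^{1/n}.$$
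Let $\mathrm{NSW}_{\rm all}(X)$ be the geometric mean over all $N$ agents. We denote the maxima of these three functions over all lotteries, with no fairness requirement, by $\mathrm{OPT}_U$, $\mathrm{OPT}_P$ and $\mathrm{OPT}_{\rm all}$.

Every allocation is a lottery, so $\mathrm{OPT}_U$ is at least the optimum of the Nash problem in [10]. The next theorem shows that fairness to producers has a cost even when envy among re-sellers is unrestricted.

**Theorem 1.** *Let $T,L_2,R_2,\rho$ be positive integers and let $\gamma>0$. Set $m=TR_2$, $n=\rho TL_2$, $L_1=L_2$ and $R_1=0$. There is a shared revenue matrix such that, for all $\varepsilon\in[0,1)$ and $c\ge0$, every lottery $X$ that is $(1-\varepsilon,c)$-EF for producers satisfies*
$$\frac{\mathrm{NSW}_U(X)}{\mathrm{OPT}_U}\le\varepsilon+\frac1T+\frac{c}{R_2}+\gamma .$$
*If $c=0$, the ratio is also at most $\dfrac{\varepsilon}{(1-\varepsilon)\rho}+\dfrac1T+\gamma$.*

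*Proof.* See Appendix A.2. ∎

When $\rho=1$, every column sum is forced to equal $R_2$. The theorem then concerns exact constraints with $p=1/T$. Taking $\varepsilon=0$ and $c=1$ shows that EF1 for producers can cost the re-sellers an unbounded factor.

A similar loss remains when the objective includes the producers.

**Theorem 2.** *For every $\varepsilon\in(0,1/4]$, there is a one-to-one instance with shared revenue in which $\mathrm{OPT}_{\rm all}>0$ and every lottery $X$ that is $(1-\varepsilon)$-EF for both sides has $\mathrm{NSW}_{\rm all}(X)\le13\varepsilon\cdot\mathrm{OPT}_{\rm all}$.*

*Proof.* See Appendix A.3. ∎

Finally, a guarantee that covers all values requires randomization.

**Proposition 2.** *Let $\alpha\in(0,1]$, $c\ge0$ and $\gamma>0$. There is an instance with shared revenue and exact constraints in which some allocation has $\mathrm{NSW}_U\ge1$, while every allocation that is $(\alpha,c)$-EF for producers has $\mathrm{NSW}_U\le\gamma$.*

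*Proof.* See Appendix A.4. ∎

### 3.4 The Optimal Trade-off

Our main result matches the dependence on $\varepsilon$ and $\rho$ in Theorem 1. It also gives the re-sellers exact envy-freeness. Here and below, running times refer to rational inputs.

**Theorem 3 (Main theorem).** *For all nonnegative $W,V$, all feasible cardinality constraints and every $\varepsilon\in[0,1]$, there is a lottery $X$ with row sums $pn$ and column sums $pm$ such that*

1. *$X$ is envy-free for re-sellers;*
2. *$X$ is $(1-\varepsilon)$-EF for producers;*
3. $\displaystyle \mathrm{NSW}_U(X)\ \ge\ \max\Big\{p,\ \frac{2\varepsilon}{5\rho}\Big\}\cdot\mathrm{OPT}_U .$

*Such a lottery can be computed in polynomial time.*

*Proof.* See §4.1 and Appendix B. ∎

**Corollary 1.** *Fix exact constraints for which $1/p$ is an integer, and let $\varepsilon\in[0,1)$. The largest fraction of $\mathrm{OPT}_U$ that can be guaranteed together with properties 1 and 2 lies between $\max\{p,2\varepsilon/5\}$ and $p+\varepsilon$. For $\varepsilon=0$, it is exactly $p$.*

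*Proof.* Combine Theorem 3 with Theorem 1 for $\rho=1$, $c=0$ and $\gamma\to0$. ∎

**Corollary 2.** *Suppose that $mL_2=nR_2$, as holds for exact and for one-to-one constraints. For every $\varepsilon\in[0,1]$, one can compute in polynomial time a lottery $X$ that is $(1-\varepsilon)$-EF for both sides and satisfies*
$$\mathrm{NSW}_U(X)\ge\frac\varepsilon5\mathrm{OPT}_U,\qquad \mathrm{NSW}_P(X)\ge\frac\varepsilon5\mathrm{OPT}_P,\qquad \mathrm{NSW}_{\rm all}(X)\ge\frac\varepsilon5\mathrm{OPT}_{\rm all}.$$

*Proof.* Apply Theorem 3 as stated, and again with the two sides exchanged. In both cases $\rho=1$. Let $X$ be the average of the two lotteries. Both are $(1-\varepsilon)$-EF for both sides, and these conditions are linear, so $X$ satisfies them too. Each agent gets at least half of its value under either lottery, which gives the first two bounds. The third follows from $\mathrm{NSW}_{\rm all}=\mathrm{NSW}_U^{m/N}\mathrm{NSW}_P^{n/N}$. ∎

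## 4 Proposed Algorithms

### 4.1 A Convex Program

Let $\mathcal Q$ be the set of matrices in $[0,1]^{m\times n}$ with row sums $pn$ and column sums $pm$. If some row of $W$ is zero, then $\mathrm{OPT}_U=0$ and the uniform lottery proves Theorem 3. Otherwise we solve the following program, which we call **EnvyNash**:
$$\text{maximize}\quad\sum_{i\in U}\ln W_i(X_i)$$
subject to

1. *cardinality:* $X\in\mathcal Q$;
2. *re-seller fairness:* $W_i(X_i)\ge W_i(X_k)$ for all $i,k$;
3. *producer fairness:* $V_j(X^j)\ge(1-\varepsilon)V_j(X^l)$ for all $j,l$.

The uniform lottery is feasible. Averaging the fairness constraints over $k$ and over $l$ shows that every feasible $X$ satisfies
$$W_i(X_i)\ge p\sum_jW_{ij},\qquad V_j(X^j)\ge(1-\varepsilon)\,p\sum_iV_{ij}. \tag{1}$$
In particular, the objective is continuous on the compact feasible set, so an optimum exists.

The difficulty is to bound this optimum from below. The key lemma compares it with *every* assignment of a reweighted market, whether fair or not.

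**Lemma 1 (Reweighting).** *Let $\varepsilon>0$ and let $X^*$ be optimal for EnvyNash. There are positive weights $(g_i)_{i\in U}$ and $(h_j)_{j\in P}$, with $\sum_i g_i=m$ and $\sum_j h_j=n$, that have the following property. If $Y\in[0,1]^{m\times n}$ satisfies*
$$\sum_jh_jY_{ij}=pn\ \ \text{for all }i,\qquad \sum_ig_iY_{ij}=pm\ \ \text{for all }j, \tag{2}$$
*then*
$$\sum_i\frac{W_i(Y_i)}{W_i(X^*_i)}\le\frac m\varepsilon .$$

*Proof.* See Appendix B.1. ∎

The proof reads the dual multipliers of the envy constraints as two random walks, one on re-sellers and one on products. The first acts on a matrix from the left and the second from the right. These actions commute, so one test matrix handles the multipliers of both sides. This resolves the coupling described in the introduction.

The second lemma converts upper bounds on weighted degrees into the equalities (2), while keeping all entries at most $1$.

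**Lemma 2 (Completion).** *Let $p\le2/5$, and let $g,h$ be positive weights with sums $m$ and $n$. Suppose that $Y^0\in[0,1]^{m\times n}$ satisfies (2) with "$\le$" in place of "$=$". Then some $Y\in[0,1]^{m\times n}$ satisfies (2) and has $Y\ge\frac67Y^0$ entrywise.*

*Proof.* See Appendix B.2. ∎

To prove Theorem 3, we scale down the rows of an optimal lottery until it fits the reweighted market. A single row may shrink greatly, but the geometric mean of the scaling factors is bounded (Appendix B.3).

### 4.2 Sampling an Allocation

We use the dependent rounding theorem of Gandhi et al. [6]. Given $X\in[0,1]^{m\times n}$, their polynomial-time algorithm returns a random $A\in\{0,1\}^{m\times n}$ with three properties.

- The expectation of $A$ is $X$.
- Each row sum and column sum of $A$ is the floor or ceiling of the corresponding sum of $X$.
- For every set $S$ of entries within one row or one column, and each $b\in\{0,1\}$, we have $\Pr[A_e=b\text{ for all }e\in S]\le\prod_{e\in S}\Pr[A_e=b]$.

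If $X$ is a lottery, then $A$ always satisfies both cardinality constraints.

**Proposition 3.** *Let $X$ be a lottery that is $\alpha$-EF for re-sellers and $\beta$-EF for producers. Let $\eta\in(0,1]$ and $c=16\ln N/\eta$. With probability at least $1-1/N$, the sampled allocation is $((1-\eta)\alpha,c)$-EF for re-sellers and $((1-\eta)\beta,c)$-EF for producers.*

Define the *proportional share* of an agent as its value under the uniform lottery.

**Corollary 3.** *Let $\varepsilon\in(0,1/2]$. Suppose that each agent's largest value is at most $\varepsilon^2/(100\ln N)$ times its proportional share. Then there is an allocation $A$ that is $(1-\varepsilon)$-EF for re-sellers, is $(1-2\varepsilon)$-EF for producers, and has $\mathrm{NSW}_U(A)\ge\frac{8\varepsilon}{25\rho}\mathrm{OPT}_U$. Sampling from the lottery of Theorem 3 finds one with probability at least $1-1/N$.*

*Proofs.* See Appendix C. ∎

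## 5 Related Work

**Matching markets with cardinal utilities.** For one-sided markets, the pseudo-market of Hylland and Zeckhauser [12] gives envy-free and Pareto optimal lotteries. Garg, Tao and Végh [7] obtain envy-freeness with an $e^{1/e}$ approximation of efficiency in polynomial time. Maximizing Nash social welfare subject to envy constraints follows their one-sided approach.

For two-sided markets, envy-free and Pareto optimal lotteries exist when values are symmetric and binary [2]. The closest work to ours is by Tröbst and Vazirani [16]. They show that such lotteries can fail to exist for asymmetric binary values and for symmetric values in $\{0,1,2\}$. They recover existence by requiring only *justified* envy-freeness and weak Pareto optimality. We bound all envy and relax efficiency instead. To our knowledge, Corollary 2 is the first result for general two-sided markets that bounds both the envy factor and the loss in Nash social welfare independently of market size.

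**Two-sided fairness in allocation and recommendation.** Freeman, Micha and Shah [5] introduce EF1 for both sides of a many-to-many matching. Gollapudi, Kollias and Plaut [9] obtain EF1 over rounds for repeated matchings with symmetric binary values. FairRec [14] combines fairness for customers with exposure guarantees for producers. Tomita and Yokoyama [15] study a different model, reciprocal recommendation, and report little envy on either side in experiments with Nash social welfare. Nash social welfare under constraints is also studied in [4, 8].

**Techniques.** Reading the multipliers of incentive constraints as a Markov chain goes back to work on correlated equilibria by Hart and Schmeidler [11] and to Myerson's dual reduction [13]. A flow interpretation is used in mechanism design [3]. Lemma 1 adapts this idea to envy constraints on two sides. Our estimate of the scaling factors rests on the inequality $\ln t\le t/e$, which also underlies the $e^{1/e}$ bounds in [1, 7]. The rounding step is a standard application of [6].

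## 6 Conclusion

Under exact cardinality constraints, a lottery can be envy-free for re-sellers and $(1-\varepsilon)$-envy-free for producers while retaining an $\Omega(p+\varepsilon)$ fraction of the re-sellers' optimal Nash social welfare. This order is optimal whenever $1/p$ is an integer. With no tolerance for envy, no rule then beats the uniform lottery in the worst case. With any fixed positive tolerance, the loss is a constant at every market size. For small $p$, the best coefficient of $\varepsilon$ lies between $2/5$ and $1$, and we leave its exact value open.

# Appendix

## A Impossibility Proofs

### A.1 Proof of Proposition 1

Set $W_{i1}=1$ for $i<n$, $W_{n1}=n$ and $W_{n2}=1$. All other entries are zero, and $V=W$. Let $X$ be $\alpha$-EF for both sides.

Each re-seller $i<n$ requires $X_{i1}\ge\alpha X_{n1}$. Since column $1$ sums to one, $X_{n1}\le1/(\alpha n)$. Producer $1$ therefore has value at most $1+1/\alpha\le2/\alpha$. It values column $2$ at no less than $nX_{n2}$, so $X_{n2}\le2/(\alpha^2n)$. Consequently
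$$X_{n1}+X_{n2}\le\frac{3}{\alpha^2n}<1 .$$

There are thus $j\ge3$ with $X_{nj}>0$ and $i<n$ with $X_{i2}>0$. Both entries have value zero. Decrease them by a small amount, and increase $X_{n2}$ and $X_{ij}$ by the same amount. The result is a lottery in which re-seller $n$ gains and nobody loses. ∎

### A.2 Proof of Theorem 1

**Construction.** Split the re-sellers into classes $1,\dots,T$ of size $R_2$, and the products into classes $1,\dots,T$ of size $\rho L_2$. Call $L_2$ products of each class *featured*. Fix $B\ge\max\{2,2/\gamma\}$. For a re-seller $i$ in class $x$ and a product $j$ in class $y$, set
$$W_{ij}=V_{ij}=\begin{cases}B^{2y}&\text{if }x>y,\\ B^{2y-1}&\text{if }x=y\text{ and }j\text{ is featured},\\0&\text{otherwise.}\end{cases}$$
Let $Z$ give each re-seller the featured products of its own class. This is an allocation, and it gives value $L_2B^{2x-1}$ to each re-seller of class $x$.

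**The re-sellers' values.** Let $X$ be as in the theorem. Averaged over the featured products of class $y$, let $D_y$ be the mass that $X$ assigns from re-sellers of class $y$, and let $S_y$ be the mass from classes above $y$. Put $F_y=D_y+S_y$, so that $F_y\le R_2$.

A re-seller of class $x$ values every product outside its bundle in $Z$ at no more than $B^{2x-2}$. By the AM–GM inequality,
$$\frac{\mathrm{NSW}_U(X)}{\mathrm{OPT}_U}\le\frac1m\sum_i\frac{W_i(X_i)}{W_i(Z_i)}\le\frac1m\sum_{y=1}^TD_y+\frac1B. \tag{3}$$

**The producers' constraints.** Let $y<T$. Average the envy constraints of the featured products of class $y$ toward those of class $y+1$, and divide by $B^{2y}$. This gives
$$S_y+\frac{R_2}{B}\ \ge\ (1-\varepsilon)F_{y+1}-c .$$
Since $D_y=F_y-S_y$ and $S_T=0$, summing over $y$ yields
$$\sum_{y=1}^TD_y\le F_1+\varepsilon\sum_{y=2}^TF_y+T\Big(\frac{R_2}{B}+c\Big).$$
Substitute this into (3), and use $m=TR_2$ and $F_1\le R_2$:
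$$\frac{\mathrm{NSW}_U(X)}{\mathrm{OPT}_U}\le\frac\varepsilon m\sum_{y=2}^TF_y+\frac1T+\frac c{R_2}+\gamma. \tag{4}$$
The first bound follows from $\sum_yF_y\le m$.

Now let $c=0$. Every product of class $y<T$, featured or not, values an average featured column of class $y+1$ at no less than $B^{2y}F_{y+1}$. Its largest value is $B^{2y}$, so its own column sum is at least $(1-\varepsilon)F_{y+1}$. All entries of $X$ sum to $mL_2$. Therefore
$$(1-\varepsilon)\rho L_2\sum_{y=2}^TF_y\le mL_2 .$$
Together with (4), this proves the second bound. ∎

### A.3 Proof of Theorem 2

Let $w=1/(4\varepsilon)\ge1$, and let $n$ and $B$ be large. Number the agents $1,\dots,2n$, with re-sellers odd and products even. For $s<t$ of opposite parity, the shared value of the pair is $wB^s$ if $t=s+1$, and $B^s$ otherwise.

Let $X$ be $(1-\varepsilon)$-EF for both sides. Let $y_s$ be the probability that $s$ is matched to $s+1$, with $y_{2n}=0$. Let $z_s$ be the probability that $s$ is matched to some $t\ge s+3$. Agent $s$ has value at most $B^s(wy_s+z_s+w/B)$. For $s\le2n-2$, its envy constraint toward $s+2$ gives
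$$wy_s+z_s+\frac wB\ \ge\ (1-\varepsilon)\,(wy_{s+1}+y_{s+2}+z_{s+2}).$$
Write $y=\sum_sy_s$ and $z=\sum_sz_s\le2n$. Summing these inequalities and using $y_s+z_s\le1$ gives
$$wy+z+\frac{2nw}{B}\ \ge\ (1-\varepsilon)\big((w+1)y+z\big)-w-2 .$$
Since $(1-\varepsilon)(w+1)-w=1-\varepsilon-\varepsilon w\ge1/2$, we obtain
$$\frac{y}{2n}\le2\varepsilon+\frac{2w}{B}+\frac{w+2}{n}.$$

Let $Z$ be the average of the two perfect matchings of the cycle $1,2,\dots,2n$. Under $Z$, each agent $s<2n$ gets at least $wB^s/2$. The ratio of its values under $X$ and $Z$ is therefore at most $2y_s+2/w+2/B$. Agent $2n$ gets its best partner with probability $1/2$ under $Z$, so its ratio is at most $2$.

The average ratio is thus at most $12\varepsilon+o(1)$ as $n,B\to\infty$. For large enough $n$ and $B$, the AM–GM inequality gives $\mathrm{NSW}_{\rm all}(X)\le13\varepsilon\,\mathrm{NSW}_{\rm all}(Z)$. ∎

### A.4 Proof of Proposition 2

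Choose integers $d>\max\{1,c/\alpha\}$ and $T>d^2/(d-1)$. Let $m=n=dT$, and let all four cardinality bounds equal $d$. Split the re-sellers into groups $G_1,\dots,G_T$ of size $d$. Choose distinct products $j_1,\dots,j_T$, and call the remaining products *ordinary*.

Product $j_t$ has shared value $1$ with each member of $G_t$. Each ordinary product has shared value $\theta\in(0,1/d]$ with each member of $G_1$. All other values are zero. Assigning each $G_t$ to its own block of $d$ products containing $j_t$ gives $\mathrm{NSW}_U\ge1$.

In any allocation, $G_1$ takes part in $d^2$ assignments, and there are more than $d^2$ ordinary products. Some ordinary product therefore has value zero. If the allocation is $(\alpha,c)$-EF for producers, then $j_1$ has at most $c/\alpha<d$ members of $G_1$. Some member of $G_1$ thus has value at most $d\theta$. Every re-seller has value at most $2$, so $\mathrm{NSW}_U\le2(d\theta)^{1/m}$. This is at most $\gamma$ for small $\theta$. ∎

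## B Proof of the Welfare Guarantee

### B.1 Proof of Lemma 1

**Multipliers.** Put $a_i=1/W_i(X_i^*)>0$. By first-order optimality, $X^*$ maximizes the linear function $\sum_ia_iW_i(X_i)$ over the feasible set of EnvyNash, and the maximum is $m$. Apply linear programming duality to the fairness constraints. There are multipliers $\lambda_{ik}\ge0$ and $\mu_{jl}\ge0$ such that **every** $X\in\mathcal Q$ satisfies
$$\sum_{i,j}W_{ij}\Big[a_iX_{ij}+\sum_k\lambda_{ik}(X_{ij}-X_{kj})\Big]+\sum_{i,j}V_{ij}\Big[\sum_l\mu_{jl}\big(X_{ij}-(1-\varepsilon)X_{il}\big)\Big]\le m. \tag{5}$$
Write $\lambda_i=\sum_k\lambda_{ik}$ and $\mu_j=\sum_l\mu_{jl}$.

**A walk on re-sellers.** At re-seller $i$, stop with probability $a_i/(a_i+\lambda_i)$, and move to $k$ with probability $\lambda_{ik}/(a_i+\lambda_i)$. The walk stops almost surely. Let $K_{ir}$ be the probability that it stops at $r$ when started at $i$. The matrix $K$ is row-stochastic and has a positive diagonal. Conditioning on the first step gives
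$$a_iK_{ir}+\sum_k\lambda_{ik}(K_{ir}-K_{kr})=a_i\,\mathbf 1[i=r]. \tag{6}$$

**A walk on products.** At product $j$, stop with probability $\varepsilon$. Otherwise move to $l$ with probability $\mu_{jl}/\mu_j$, or stay at $j$ if $\mu_j=0$. Let $H_{js}$ be the probability that this walk stops at $s$ when started at $j$. The matrix $H$ is row-stochastic, and $H_{jj}\ge\varepsilon$. Conditioning on the first step and multiplying by $\mu_j$ gives
$$\sum_l\mu_{jl}\big(H_{js}-(1-\varepsilon)H_{ls}\big)=\varepsilon\mu_j\,\mathbf 1[j=s]. \tag{7}$$
This identity also holds when $\mu_j=0$.

**The weights and the test matrix.** Define $g_r=\sum_iK_{ir}$ and $h_s=\sum_jH_{js}$. These weights are positive and sum to $m$ and $n$, respectively. Given $Y\in[0,1]^{m\times n}$ satisfying (2), set
$$X=KYH^{\top},\qquad\text{that is,}\qquad X_{ij}=\sum_{r,s}K_{ir}Y_{rs}H_{js}.$$
Each entry of $X$ is a convex combination of entries of $Y$, so it lies in $[0,1]$. By (2),
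$$\sum_jX_{ij}=\sum_rK_{ir}\sum_sh_sY_{rs}=pn,\qquad \sum_iX_{ij}=\sum_sH_{js}\sum_rg_rY_{rs}=pm .$$
Thus $X\in\mathcal Q$, and (5) applies to it. The matrix $X$ need not satisfy any fairness constraint.

By (6), the first bracket in (5) equals
$$a_i\sum_sY_{is}H_{js}\ \ge\ a_iY_{ij}H_{jj}\ \ge\ \varepsilon a_iY_{ij}.$$
By (7), the second bracket equals $\varepsilon\mu_j\sum_rK_{ir}Y_{rj}\ge0$. Since $W$ and $V$ are nonnegative, (5) implies $\varepsilon\sum_ia_iW_i(Y_i)\le m$. ∎

### B.2 Proof of Lemma 2

Let $\sigma_i=g_i/m$, $\tau_j=h_j/n$ and $q=6/7$. For $I\subseteq U$ and $J\subseteq P$, write
$$f(I,J)=\sum_{i\in I,\,j\in J}\sigma_i\tau_jY^0_{ij}.$$
The hypothesis gives $f(I,P)\le p\,\sigma(I)$ and $f(U,J)\le p\,\tau(J)$.

Build a network with the following nonnegative capacities:

- $p\sigma_i-qf(\{i\},P)$ from the source to re-seller $i$;
- $\sigma_i\tau_j(1-qY^0_{ij})$ from re-seller $i$ to product $j$;
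- $p\tau_j-qf(U,\{j\})$ from product $j$ to the sink.

The source arcs and the sink arcs both have total capacity $C=p-qf(U,P)$. If $\varphi$ is a flow of value $C$, then
$$Y_{ij}=qY^0_{ij}+\frac{\varphi_{ij}}{\sigma_i\tau_j}$$
has all the required properties. By the max-flow min-cut theorem, it suffices to show that every cut has capacity at least $C$.

Consider a cut. Let $I$ be the set of re-sellers on its source side, and $J$ the set of products on its sink side. Put $x=\sigma(I)$ and $z=\tau(J)$, and let bars denote complements. The capacity is
$$\big[p(1-x)-qf(\bar I,P)\big]+\big[xz-qf(I,J)\big]+\big[p(1-z)-qf(U,\bar J)\big].$$
The three values of $f$ here add up to $f(U,P)+f(\bar I,\bar J)$. Hence the capacity minus $C$ equals
$$E=p(1-x-z)+xz-qf(\bar I,\bar J).$$

By symmetry, assume $x\ge z$. Using $f(\bar I,\bar J)\le p(1-x)$, we get
$$E\ge\frac p7(1-x)-z(p-x).$$
If $x\ge p$, this is nonnegative. If $x<p$, then $z\le x$ and $1/p\ge5/2$ give
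$$E\ge p\Big(\frac{1-x}{7}-x+\frac52x^2\Big)=\frac p7\Big(1-8x+\frac{35}{2}x^2\Big)>0,$$
because the quadratic has discriminant $64-70<0$. ∎

### B.3 Proof of Theorem 3

As noted in §4.1, we may assume that no row of $W$ is zero. Every feasible point of EnvyNash is a lottery with the stated row and column sums and with properties 1 and 2. No lottery gives re-seller $i$ more than $\sum_jW_{ij}$. By (1), every feasible point therefore has $\mathrm{NSW}_U\ge p\cdot\mathrm{OPT}_U$. If $\varepsilon=0$ or $p>2/5$, the uniform lottery proves the theorem. Assume from now on that $\varepsilon>0$ and $p\le2/5$.

**Scaling the benchmark.** Let $X^*$ be optimal for EnvyNash, and take $g,h$ from Lemma 1. Let $Z$ be $1/\rho$ times a lottery that attains $\mathrm{OPT}_U$. Its entries lie in $[0,1]$, and its column sums are at most $R_2/\rho=pm$. Define
$$d_i=\frac1{pn}\sum_jh_jZ_{ij},\qquad t_i=\max\{1,g_i,d_i\},\qquad Y^0_{ij}=\frac{Z_{ij}}{t_i}.$$
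Then $Y^0\in[0,1]^{m\times n}$, and
$$\sum_jh_jY^0_{ij}=\frac{pn\,d_i}{t_i}\le pn,\qquad \sum_ig_iY^0_{ij}\le\sum_iZ_{ij}\le pm .$$
Complete $Y^0$ by Lemma 2, and apply Lemma 1 to the result. This gives
$$\frac1m\sum_i\frac{W_i(Z_i)}{t_i\,W_i(X_i^*)}\le\frac7{6\varepsilon}.$$
By the AM–GM inequality,
$$\frac{\mathrm{OPT}_U}{\rho\,\mathrm{NSW}_U(X^*)}\le\frac7{6\varepsilon}\Big(\prod_it_i\Big)^{1/m}. \tag{8}$$

**Bounding the scaling factors.** We have $\sum_ig_i=m$ and
$$\sum_id_i=\frac1{pn}\sum_jh_j\sum_iZ_{ij}\le\frac{n\cdot pm}{pn}=m .$$
Since $\ln t\le t/e$ for all $t>0$, each $i$ satisfies $\ln t_i\le(g_i+d_i)/e$. Therefore $(\prod_it_i)^{1/m}\le e^{2/e}$. As $\frac76e^{2/e}<2.44$, inequality (8) yields
$$\mathrm{NSW}_U(X^*)\ge\frac{\varepsilon}{2.44\,\rho}\,\mathrm{OPT}_U .$$

**Running time.** The feasible set is a nonempty rational polytope with $O(N^2)$ constraints. The objective is concave. By (1), its partial derivatives are at most $1/p$ on this polytope. The ellipsoid method therefore finds, in polynomial time, a feasible rational point whose objective is within $m/100$ of the optimum. Its Nash social welfare is at least $e^{-1/100}\,\mathrm{NSW}_U(X^*)$. Since $2.44\,e^{1/100}<5/2$, this point has property 3. ∎

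## C Analysis of the Sampled Allocation

**A tail bound.** Let $S=\sum_ew_eA_e$ be a sum over one row or one column, with weights $w_e\in[0,1]$ and mean $\nu$. Fix $\delta\in(0,1]$. We have
$$e^{\delta w_eA_e}=1+(e^{\delta w_e}-1)A_e,\qquad e^{-\delta w_eA_e}=e^{-\delta w_e}\big(1+(e^{\delta w_e}-1)(1-A_e)\big).$$
Expand the products over $e$ and apply the third rounding property. This bounds $\mathbb E\,e^{\pm\delta S}$ by its value for independent entries. Thus
$$\mathbb E\,e^{\delta S}\le e^{\nu(e^\delta-1)}\le e^{\delta(1+\delta)\nu},\qquad \mathbb E\,e^{-\delta S}\le e^{-\nu(1-e^{-\delta})}\le e^{-\delta(1-\delta)\nu}.$$
Put $t=4\ln N/\delta$. By Markov's inequality,
$$(1-\delta)\nu-t\ \le\ S\ \le\ (1+\delta)\nu+t \tag{9}$$
with probability at least $1-2N^{-4}$.

Agents who value nothing never envy. For every other agent, measure values in units of its largest value. By a union bound, with probability at least $1-2N^{-2}\ge1-1/N$, inequality (9) holds for every agent's value of every bundle on its side. We work on this event.

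**Proof of Proposition 3.** Take $\delta=\eta/2$. Consider an agent on a side for which $X$ is $\alpha$-EF. Let $S$ and $S'$ be its realized values for its own bundle and for another bundle, with means $\nu\ge\alpha\nu'$. By (9),
$$S\ge(1-\delta)\alpha\nu'-t\ge\alpha\,\frac{1-\delta}{1+\delta}\,(S'-t)-t\ge(1-\eta)\alpha S'-2t .$$
Here $2t=16\ln N/\eta=c$. The same argument applies to the other side with $\beta$. ∎

**Proof of Corollary 3.** Sample from the lottery of Theorem 3, and take $\delta=\varepsilon/5$. Consider an agent with expected own value $\nu$. Let $\alpha=1$ if it is a re-seller, and $\alpha=1-\varepsilon\ge1/2$ if it is a producer.

The hypothesis says that $t$ is at most $\delta$ times the agent's proportional share. By (1), $t\le\delta\nu/\alpha$. By (9), the agent's realized own value is at least $(1-3\delta)\nu$, and its value for any other bundle is at most $(1+2\delta)\nu/\alpha$. Its envy constraint therefore holds with the factor
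$$\alpha\,\frac{1-3\delta}{1+2\delta}\ge\alpha(1-5\delta)=\alpha(1-\varepsilon).$$
This is $1-\varepsilon$ for re-sellers and at least $1-2\varepsilon$ for producers.

Finally, each re-seller has $\alpha=1$ and so receives at least $(1-2\delta)\nu\ge\frac45\nu$. Theorem 3 gives $\mathrm{NSW}_U(A)\ge\frac{8\varepsilon}{25\rho}\mathrm{OPT}_U$. ∎
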